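\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\begin{document}

\title{Pointwise lower bounds for Bernstein polynomials and the least degree of Bernstein estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adell, Alcal\'a and Sang\"uesa estimate a distribution function $F$ on $[0,1]$ at a point $x$, from $n$ observations, by the Bernstein estimator of least degree whose bias is of order $n^{-1/2}$. They show that degree $\log n$ suffices where $F$ or its density is locally constant. We study how much smaller the degree can be, leaving aside the points at which some Bernstein polynomial of $F$ has no error. For every continuous nonuniform $F$, the least degree fails to be $O(\log n/\log\log n)$ at almost every remaining point. On intervals where $F$ is affine we find the exact threshold. For nondecreasing $\gamma$, some such $F$ has least degree $O(\gamma(\log^*n)\log n/\log\log n)$ on a set of positive measure if and only if $\sum_j1/\gamma(j)<\infty$, where $\log^*$ is the iterated logarithm. The examples are infinitely differentiable. We also compute $\limsup_m|B_m(f;x)-f(x)|^{1/m}$ almost everywhere, for every continuous nonaffine $f$.
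\end{abstract}

\section{Introduction}

Bernstein estimators of distribution functions and densities go back to Vitale \cite{vit}. Their bias and variance were studied by Babu et al. \cite{bab} and Leblanc \cite{leb}, among others. If $Y_n$ is the empirical distribution function of a sample of size $n$ from $F$, the estimator $B_m(Y_n;x)$ has variance at most $1/(4n)$ and bias $B_m(F;x)-F(x)$. It is therefore $\sqrt n$-consistent at $x$, for a deterministic degree $m=m(n)$, exactly when this bias is $O(n^{-1/2})$.

Adell, Alcal\'a and Sang\"uesa \cite{aas} build explicit confidence intervals from the first degree at which the bias is small enough. They obtain degree $2$ for the uniform distribution and degree $O(n^{1/\beta})$ under a Lipschitz condition of order $\beta\le2$. Their smallest order beyond the uniform case is $\log n$, obtained where $F$ or its density is locally constant \cite[Section 8(e)]{aas}. It comes from the exponential convergence of Bernstein polynomials on intervals of constancy. Such convergence was observed for step functions by Herzog and Hill \cite{hh}. Explicit bounds are given by Malykhin and Ryutin \cite{mr} and by Adell et al. \cite{acl}.

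These bounds only say that a certain degree is sufficient. As noted in \cite{acl}, no converse can hold at every point, since a function which is antisymmetric about $1/2$ is reproduced there in every degree. The closest general lower bound known to us is the saturation theorem of Baj\v sanski and Bojani\'c \cite{bb}: an error $o(1/m)$ at all points of an interval forces the function to be affine on it. This does not exclude that, at each point, a few degrees are far more accurate than the others. A single such degree determines the least one.

In this paper, we prove lower bounds which hold almost everywhere and take all degrees into account. Write $m_n(x)$ for the least degree and
\[
\Lambda_n=\frac{\log n}{\log\log n}.
\]
Let $F$ be continuous and nonuniform, and discard the points where some Bernstein polynomial of $F$ is exact. Then $\limsup_n m_n(x)/\Lambda_n=\infty$ almost everywhere (Theorem \ref{thgen}). The order $\log n$ can nevertheless be beaten. For each $\eta>0$, there is a $C^\infty$ distribution function, with constant density different from $1$ on $(0,1/2)$, such that
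\begin{equation}
m_n(x)=o\left(\Lambda_n(\log^*n)^{1+\eta}\right),\qquad\hbox{for every }x\in(0,1/2). \label{intro}
\end{equation}
Here $\log^*n$ is the number of logarithms needed to bring $n$ down to $1$. This factor is really needed: on an interval where $F$ is affine, the bound $m_n(x)=O(\Lambda_n\log^*n)$ holds only on a null set of the remaining points. Both facts are instances of a series test (Corollary \ref{cotest}).

Section \ref{serate} gives a converse of the exponential estimate. The lower bounds for the degree are stated in Section \ref{selow}, the examples in Section \ref{seex}, and the consequences for density estimation in Section \ref{sedens}. Section \ref{seconc} summarizes the results. All proofs are in the Appendix. The lower bounds use classical tools: Cartan's lemma, the Remez inequality, the parabola technique of \cite{bb}, and the telescoping argument of Bernstein's inverse theorems. The comparison of consecutive best approximants in the proof of Theorem \ref{thgen} imitates a standard argument of Diophantine approximation.

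\section{Exponential rates for Bernstein polynomials}\label{serate}

We always take $m\ge2$. The supremum norm on $[0,1]$ is $\|\cdot\|$, and ``almost every'' refers to Lebesgue measure. The letter $C$ denotes positive constants, independent of $m$ and $n$, which may change from line to line. For $f\in C[0,1]$, set
\[
B_m(f;x)=\sum_{k=0}^mf(k/m)p_{m,k}(x),\quad p_{m,k}(x)=\binom mk x^k(1-x)^{m-k},
\]
and $e_m(x)=B_m(f;x)-f(x)$. For $0<x<1$ and $0\le t\le1$, let
\[
r(x,t)=t\log\frac tx+(1-t)\log\frac{1-t}{1-x}.
\]
We shall use the well known bounds
\begin{equation}
\frac1{m+1}e^{-mr(x,k/m)}\le p_{m,k}(x)\le e^{-mr(x,k/m)}. \label{types}
\end{equation}

Suppose that $f$ is not affine. Let $S_f$ be the nonempty set of points of $(0,1)$ having no neighbourhood on which $f$ is affine, and define
\[
r_f(x)=\inf\{r(x,t):t\in S_f\}.
\]
Thus $r_f=0$ on $S_f$. A component $(a,b)$ of $(0,1)\setminus S_f$ will be called an \emph{affine interval} of $f$. On it, $f$ coincides with an affine function $\ell$, and $r_f(x)$ is the smaller of $r(x,a)$ and $r(x,b)$, an endpoint equal to $0$ or $1$ being omitted. We then write $g=f-\ell$. On $(a,b)$ we have $e_m=B_m(g;\cdot)$. Since $p_{m,k}'(x)=p_{m,k}(x)(k-mx)/(x(1-x))$, it follows from (\ref{types}) that
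\begin{equation}
|e_m^{(i)}(x)|\le e^{-m(r_f(x)+o(1))},\qquad x\in(a,b),\quad i=0,1. \label{upper}
\end{equation}

We also consider the Bernstein--Kantorovich type operators of \cite{aas},
\[
L_{m,k}(f;x)=\sum_{j=0}^{m-k}p_{m-k,j}(x)\,\mathbb Ef\left(\frac{j+V}m\right),
\]
where $k\ge0$ is fixed and $V$ is a random variable with values in $[0,k]$.

\begin{thm}\label{thrate}
Let $f\in C[0,1]$ be nonaffine.
\begin{enumerate}[(a)]
\item For almost every $x\in(0,1)$,
\[
\limsup_{m\to\infty}|B_m(f;x)-f(x)|^{1/m}=e^{-r_f(x)}.
\]
\item If $(a,b)$, $0<a<b<1$, is a maximal open interval on which $f$ is constant, then, for almost every $x\in(a,b)$,
\[
\limsup_{m\to\infty}|L_{m,k}(f;x)-f(x)|^{1/m}=e^{-\min(r(x,a),r(x,b))}.
\]
\end{enumerate}
\end{thm}

Part (b) says that the exponent in \cite[Theorem 3.3]{aas} is exact for each individual function, however it oscillates outside $(a,b)$. The upper limit in (a) cannot be replaced by a limit. For the functions constructed in Lemma \ref{lecon}, the lower limit is $0$ at every point of an interval.

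\section{Lower bounds for the degree}\label{selow}

From now on, $f=F$ is a continuous distribution function with $F(0)=0$ and $F(1)=1$, different from the uniform one. Fix a positive sequence $\varepsilon_n=n^{-1/2+o(1)}$, which may depend on $x$, and define
\[
m_{n,i}(x)=\min\{m\ge2:|e_m^{(i)}(x)|\le\varepsilon_n\},\qquad i=0,1.
\]
The case $i=1$ refers to the density estimator $B_m^{(1)}(Y_n;x)$, and is considered only on affine intervals. Let $Z_i$ be the set of points $x$ such that $e_m^{(i)}(x)=0$ for some $m\ge2$. The degree $m_{n,i}(x)$ is bounded in $n$ if $x\in Z_i$, and tends to infinity otherwise.

The degree in \cite[Corollary 5.3]{aas} is defined by two conditions. One is a bias condition of the above form. The other does not involve $n$ and holds for all large $m$. Hence, if $x\notin Z_0$, that degree equals $m_n(x):=m_{n,0}(x)$ for large $n$. As in \cite{aas}, these degrees depend on $F$. The lower bounds below therefore apply to every deterministic choice of degree meeting the bias condition.

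Our first main result needs no smoothness.

\begin{thm}\label{thgen}
For almost every $x\in(0,1)\setminus Z_0$,
\[
\limsup_{n\to\infty}\frac{m_{n,0}(x)}{\Lambda_n}=\infty.
\]
\end{thm}

Thus there is a gap: almost everywhere, a least degree which is $O(\Lambda_n)$ is in fact bounded.

More can be said on an affine interval $(a,b)$. There $Z_i$ is countable, unless $\ell$ has slope $1$ and $F(k/m)=k/m$, $0\le k\le m$, for some $m$. Indeed, $e_m^{(i)}$ is a polynomial on $(a,b)$, and if it vanishes identically then $B_m(F;\cdot)$ is affine, hence the identity.

Let $T_0=1$, $T_{j+1}=e^{T_j}$, and $\log^*y=\min\{j:T_j\ge y\}$. We say that $F$ is \emph{not flat} at an endpoint $d$ of $(a,b)$ if
\begin{equation}
\lim_{t\to0^+}t\log\max_{|y-d|\le t}|g(y)|=0. \label{flat}
\end{equation}
This holds, for instance, if $F$ and $\ell$ have a contact of finite order at $d$.

\begin{thm}\label{thaff}
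Let $(a,b)$ be an affine interval of $F$ and let $i\in\{0,1\}$. For almost every $x\in(a,b)\setminus Z_i$, the following hold.
\begin{enumerate}[(a)]
\item $m_{n,i}(x)/\Lambda_n\to\infty$, as $n\to\infty$.
\item If $\gamma$ is positive and nondecreasing, with $\sum_j1/\gamma(j)=\infty$, then
\[
\limsup_{n\to\infty}\frac{m_{n,i}(x)}{\gamma(\log^*n)\Lambda_n}=\infty.
\]
\item If $F$ is constant on $(a,b)$, or is not flat at any endpoint of $(a,b)$ lying in $(0,1)$, then
\[
\lim_{m\to\infty}|e_m^{(i)}(x)|^{1/m}=e^{-r_F(x)}\quad\hbox{and}\quad\lim_{n\to\infty}\frac{m_{n,i}(x)}{\log n}=\frac1{2r_F(x)}.
\]
\end{enumerate}
\end{thm}

Part (c) shows that the order $\log n$ of \cite{aas} is exact in these cases, and supplies the constant. For example, if the density is $1/2$ on $(0,1/2)$ and $3/2$ on $(1/2,1)$, then $m_{n,i}(x)/\log n\to-1/\log(4x(1-x))$ almost everywhere.

\section{Distribution functions with a small degree}\label{seex}

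The following result shows that parts (a) and (b) of Theorem \ref{thaff} are both best possible.

\begin{thm}\label{thex}
Let $0<b<b'<1$. Let $F_0$ be a $C^\infty$ distribution function on $[0,1]$ whose density is positive, and is equal on $[0,b']$ to a constant $c\ne1$. In each of the following cases there is a $C^\infty$ distribution function $F$, with positive density and equal to $F_0$ outside $(b,b')$, having the stated property for every $x\in(0,b)$ and $i=0,1$.
\begin{enumerate}[(a)]
\item Given $\theta_n\to\infty$, we have $\liminf_n m_{n,i}(x)/(\theta_n\Lambda_n)=0$.
\item Given a positive nondecreasing $\gamma$ with $\sum_j1/\gamma(j)<\infty$, we have $m_{n,i}(x)=o(\gamma(\log^*n)\Lambda_n)$.
\end{enumerate}
\end{thm}

Since $c\neq1$, the sets $Z_i\cap(0,b)$ are countable, so the small degrees are not due to exact reproduction. Statement (\ref{intro}) is the case $\gamma(j)=j^{1+\eta}$. Combining Theorems \ref{thaff}(b) and \ref{thex}(b), we obtain the announced test.

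\begin{cor}\label{cotest}
Let $\gamma$ be positive and nondecreasing, and let $i\in\{0,1\}$. The following are equivalent.
\begin{enumerate}[(a)]
\item For some continuous nonuniform $F$ and some affine interval $(a,b)$ of $F$, we have $m_{n,i}(x)=O(\gamma(\log^*n)\Lambda_n)$ on a subset of $(a,b)\setminus Z_i$ of positive measure.
\item $\sum_j1/\gamma(j)<\infty$.
\end{enumerate}
\end{cor}

The two unexpected factors have a simple origin. Tiny changes of $F$ at the nodes $k/m$ in a layer of width $\delta$ to the right of $b$ give $e_m$ a zero of order proportional to $\delta m$ at a prescribed point. Different prime degrees can serve different points, and together they reduce the error to $\exp(-c'\delta m\log m)$ on a whole interval, for some $c'>0$. This explains $\log\log n$. However, $F$ is monotone, so a change of height $h$ cannot be confined to an interval much shorter than $h$. It is therefore detected by all degrees exponentially larger than $m$, and these must use a new layer closer to $b$. The widths of the layers have a finite sum. This explains $\log^*n$ and the series.

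\section{Density estimation}\label{sedens}

Where the density is a positive constant, the confidence interval of \cite[Section 6]{aas} has length of order $(\log n/n)^{1/2}$. To see what the estimator can achieve with its best degree, consider
\[
R_n(x)=\inf_{m\ge2}\mathbb E\left(B_m^{(1)}(Y_n;x)-F^{(1)}(x)\right)^2.
\]

\begin{cor}\label{codens}
Let $(a,b)$ be an affine interval of $F$, with slope $c\notin\{0,1\}$. For almost every $x\in(a,b)$, we have $nR_n(x)/\sqrt{\Lambda_n}\to\infty$. If, in addition, $F$ is not flat at any endpoint lying in $(0,1)$, then almost everywhere on $(a,b)$
\[
\lim_{n\to\infty}\frac{nR_n(x)}{\sqrt{\log n}}=\frac c{\sqrt{8\pi x(1-x)r_F(x)}}.
\]
For the function constructed in Theorem \ref{thex}(b), $nR_n(x)=o(\sqrt{\gamma(\log^*n)\Lambda_n})$ for every $x\in(0,b)$.
\end{cor}

Under (\ref{flat}), the best root mean square error thus has the exact order $(\log n)^{1/4}n^{-1/2}$. In none of the cases covered by the corollary is the order $n^{-1/2}$ reached on a set of positive measure. Steklov operators, whose kernels have compact support, do reach it \cite{aas2}.

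\section{Conclusions}\label{seconc}

\begin{enumerate}[(a)]
\item For every continuous nonaffine function, the exponential rate of its Bernstein polynomials, taken as an upper limit, is given almost everywhere by $r_f$.
\item For every continuous nonuniform $F$, at almost every point the least degree is either bounded or not $O(\log n/\log\log n)$.
\item On affine intervals, and outside $Z_i$, the order $\log n$ is exact almost everywhere if $F$ is constant there or satisfies (\ref{flat}). Otherwise it can be lowered, precisely as far as Corollary \ref{cotest} allows.
\item We have not determined whether the series test is also necessary away from affine intervals. For general $F$, Theorems \ref{thgen} and \ref{thex}(b) differ by a factor $(\log^*n)^{1+\eta}$.
\end{enumerate}

\appendix
\section{Appendix. Proofs of the results}

We start with a standard form of the minimum modulus principle.

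\begin{lem}\label{lemin}
Let $\Omega=\{z_1<|z|<z_2\}$, with $0<z_1<z_2<\infty$, and let $K\subset\Omega$ be a closed concentric annulus. There is a constant $C$ with the following property. If $Q$ is analytic near $\overline\Omega$, $|Q|\le1$ on $\Omega$, and $\max_K|Q|\ge e^{-N}$, where $N\ge1$, then for each $s\ge1$ we have $|Q|\ge e^{-CNs}$ on $K\cap\mathbb R$, outside a set of measure at most $4e^{1-s}$.
\end{lem}

\begin{proof}
Let $G$ be the Green function of $\Omega$. Choose an open annulus $\Omega'\supset K$ with closure in $\Omega$, and let $\zeta_1,\dots,\zeta_\nu$ be the zeros of $Q$ in $\Omega'$, with multiplicities. By the minimum principle,
\[
-\log|Q|=\sum_{l=1}^\nu G(\cdot,\zeta_l)+h,
\]
where $h\ge0$ is harmonic in $\Omega'$. Evaluate this at a point of $K$ where $|Q|\ge e^{-N}$. Since $G$ is bounded below on $K\times\Omega'$ by a positive constant, we get $\nu\le CN$. Harnack's inequality gives $h\le CN$ on $K$. Moreover, $G(z,\zeta)\le\log(2z_2/|z-\zeta|)$. Finally, Cartan's lemma \cite[Lecture 11]{lev} states that $\prod_l|z-\zeta_l|\ge e^{-s\nu}$ outside discs whose radii sum to at most $2e^{1-s}$. The result follows.
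\end{proof}

Let $(a,b)\ne(0,1)$ be a subinterval of $(0,1)$. If $0<a<b<1$, the function $r(x,a)-r(x,b)$ is strictly increasing in $x$ and vanishes at one point $x_0\in(a,b)$. Put $x_0=0$ if $a=0$, and $x_0=1$ if $b=1$. The reflection $f(x)\mapsto1-f(1-x)$ interchanges the roles of $(a,x_0)$ and $(x_0,b)$. It is therefore enough to prove almost everywhere statements on an arbitrary compact interval
\[
J\subset(x_0,b).
\]
In this situation $b<1$, and $r_f=r(\cdot,b)$ on $J$ if $(a,b)$ is an affine interval of $f$.

\begin{lem}\label{learr}
There are $\kappa>0$ and $C$, depending only on $a$, $b$ and $J$, such that the following holds for large $m$. Let $k_0\le k_1$ be integers with $|k_0/m-b|\le\kappa$ and $|k_1/m-b|\le\kappa$. Let $|c_k|\le1$, $0\le k\le m$, with $c_{k_1}\ne0$. Assume that $c_k=0$ for $m(a+\kappa)<k<k_0$, and for all $k<k_0$ if $a=0$. Put
\[
N=k_1-k_0+\log(m/|c_{k_1}|).
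\]
Then, for each $s\ge1$,
\[
\Big|\sum_{k=0}^mc_kp_{m,k}(x)\Big|\ge p_{m,k_0}(x)e^{-CNs}
\]
for all $x\in J$ outside a set of measure at most $4e^{1-s}$.
\end{lem}

\begin{proof}
Choose $x_0<x_1<\min J$ and $\max J<x_2<b$. Take $\kappa$ so small that $a+\kappa<x_1$, $x_2<b-\kappa$, $b+\kappa<1$ and, if $a>0$, $r(y,a+\kappa)>r(y,b+\kappa)$ for $y\in[x_1,x_2]$. With $z=x/(1-x)$, the sum equals $p_{m,k_0}(x)Q(z)$, where
\[
Q(z)=\sum_{k=0}^mc_k\binom mk\binom m{k_0}^{-1}z^{k-k_0}.
\]
If $|z|=y/(1-y)$, with $y\in[x_1,x_2]$, the $k$-th term has modulus $|c_k|p_{m,k}(y)/p_{m,k_0}(y)$. For $k\ge k_0$ this is at most $1$, because $k_0>my$. For $k\le m(a+\kappa)$ it is at most $1$ when $m$ is large, by (\ref{types}). Hence $|Q|\le m+1$ on the corresponding annulus.

For $k_0\le k<k_1$, the ratio $p_{m,k+1}(y)/p_{m,k}(y)$ is at least $1/C$. Cauchy's inequality for the coefficient of $z^{k_1-k_0}$ shows that $\max|Q|\ge|c_{k_1}|C^{-(k_1-k_0)}$ on each circle of the annulus. It remains to apply Lemma \ref{lemin} to $Q/(m+1)$ and to note that $dz/dx\ge1$.
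\end{proof}

The next lemma is the parabola argument of \cite{bb}, in a form valid for subsequences.

\begin{lem}\label{lepar}
If $f\in C[0,1]$ is not affine on $[u,v]$, then $\liminf_m m|e_m(y)|>0$ for some $y\in(u,v)$.
\end{lem}

\begin{proof}
After subtracting an affine function and changing sign, we may assume that $f(u)=f(v)=0$ and that $f$ is positive somewhere in $(u,v)$. For small $\kappa>0$, the function $f(t)-\kappa(t-u)(v-t)$ attains its maximum over $[u,v]$ at an interior point $y$. Hence, for suitable $A$ and $C$,
\[
f(t)\le f(y)+A(t-y)-\kappa(t-y)^2+C(t-y)^4,\qquad0\le t\le1.
\]
Applying $B_m$ at $y$ gives $e_m(y)\le-\kappa y(1-y)/m+O(m^{-2})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thrate}]
Consider first an affine interval and $J$ as above. By (\ref{upper}), only the lower bound is needed. There are points $t>b$, arbitrarily close to $b$, with $g(t)\ne0$. Apply Lemma \ref{learr} with $c_k=g(k/m)/\|g\|$, $k_0=\lceil mb\rceil$ and $k_1=\lceil mt\rceil$, so that $N=m(t-b)+O(\log m)$.

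The points which belong to the exceptional set for all large $m$ form a set of measure at most $4e^{1-s}$. At the other points of $J$, (\ref{types}) gives
\[
\limsup_m\frac1m\log|e_m(x)|\ge-r(x,b)-Cs(t-b).
\]
Letting $t\to b$, and then $s\to\infty$, proves (a) on affine intervals.

Part (b) is proved in the same way. Let $g$ be $f$ minus its value on $(a,b)$, and use the degree $m-k$, the coefficients $c_j=\mathbb Eg((j+V)/m)/\|g\|$, and $k_0=\lfloor mb\rfloor-k$. These coefficients vanish for $ma\le j\le mb-k$, and $c_{\lceil mt\rceil}\to g(t)/\|g\|$. The upper bound follows from (\ref{types}).

Finally, suppose that (a) fails on a subset of $S_f$ of positive measure. Then there are $\eta>0$ and $E\subset S_f$ of positive measure such that $|e_m|\le e^{-\eta m}$ on $E$, for all $m\ge m_0$. Given $\kappa>0$, take an interval $U$, centred at a density point of $E$ belonging to $E$, with $|U\setminus E|\le\kappa|U|$.

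The Remez inequality \cite[Section 5.1]{be} states that a polynomial of degree $d$ bounded by $1$ on $E\cap U$ is bounded on $U$ by the value of the $d$-th Chebyshev polynomial at $(1+\kappa)/(1-\kappa)$. For small $\kappa$, we thus have $|B_{m+1}(f;\cdot)-B_m(f;\cdot)|\le Ce^{-\eta m/2}$ on $U$. Summing over $m$, we see that $e_m$ tends to $0$ exponentially on $U$. By Lemma \ref{lepar}, $f$ is affine on $U$. This is impossible, since the centre of $U$ is in $S_f$.
\end{proof}

Now let $(a,b)$ be an affine interval of the distribution function $F$, with slope $c\ge0$ and $b<1$. Define
\[
\phi(h)=\sup\{t\in[b,1]:|g|\le h\hbox{ on }[b,t]\},\qquad\delta_m=\phi(m^{-1/2})-\phi(e^{-m^2}).
\]
The function $\phi$ is nondecreasing and $\phi(0+)=b$, so that $\delta_m\to0$. For small $h$, we have $|g(\phi(h))|=h$. The following estimate is the basis of Theorem \ref{thaff}.

\begin{lem}\label{lekey}
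For $i=0,1$ and almost every $x\in J$, we have, as $m\to\infty$,
\begin{equation}
\log\frac1{|e_m^{(i)}(x)|}\le m(r_F(x)+o(1))+C\delta_m\,m\log m. \label{key}
\end{equation}
\end{lem}

\begin{proof}
Let $t=\phi(m^{-1/2})$. Since $F$ is nondecreasing, $g(y+h)\ge g(y)-ch$ for $h\ge0$. Put $k_1=\lceil mt\rceil$ if $g(t)>0$, and $k_1=\lfloor mt\rfloor$ if $g(t)<0$. In both cases, for large $m$,
\[
|g(k_1/m)|\ge m^{-1/2}-c/m\ge1/m.
\]
Let $k_0=\lfloor m\phi(e^{-m^2})\rfloor+1$. Then $0\le k_1-k_0\le m\delta_m+1$. Set $g_k=0$ for $mb\le k<k_0$, and $g_k=g(k/m)$ otherwise. Replacing $g(k/m)$ by $g_k$ changes $e_m(x)$ and $e_m'(x)$ by at most $2me^{-m^2}$.

For $i=0$, apply Lemma \ref{learr} to $c_k=g_k/\|g\|$. For $i=1$, use
\[
\frac d{dx}\sum_{k=0}^mg_kp_{m,k}(x)=m\sum_{k=0}^{m-1}(g_{k+1}-g_k)p_{m-1,k}(x).
\]
Some difference with $k_0-1\le k<k_1$ has modulus at least $m^{-2}$. So the lemma applies, in degree $m-1$ and with $k_0-1$ in place of $k_0$, to these differences divided by $2\|g\|$.

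In both cases, $N\le m\delta_m+C\log m$. Take $s=2\log m$. By the Borel--Cantelli lemma and (\ref{types}), for almost every $x\in J$ and all large $m$, the modified sum has modulus at least
\[
\exp\left(-m(r(x,b)+o(1))-C\delta_m\,m\log m\right).
\]
This is much larger than $2me^{-m^2}$, and (\ref{key}) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thaff}]
Fix $x\in J\setminus Z_i$ satisfying (\ref{key}), and write $\mu_n=m_{n,i}(x)$. Then $\mu_n\to\infty$, and $\mu_n=O(\log n)$ by (\ref{upper}).

(a) Since $\delta_m\to0$, (\ref{key}) gives $\log n=o(\mu_n\log\mu_n)=o(\mu_n\log\log n)$.

(b) For large $j$, put $M=\lfloor T_j\rfloor$ and
\[
\Delta_j=\phi(T_j^{-1/5})-\phi(e^{-T_j^2})+\frac1{\log M}.
\]
As $T_{j+2}^{1/5}\ge e^{T_j^2}$, the differences of $\phi$ are summable along the even indices and along the odd indices, by telescoping. Thus $\sum_j\Delta_j<\infty$.

For $\sqrt M\le m\le M$, we have $\delta_m\le\Delta_j$. For $m<\sqrt M$, the left-hand side of (\ref{key}) is at most $M$ if $j$ is large; here we use that $x\notin Z_i$. Therefore, with a constant $C\ge1$ independent of $j$,
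\[
|e_m^{(i)}(x)|\ge e^{-L},\quad2\le m\le M,\qquad L:=C\Delta_jM\log M\ge M.
\]
Take $n=\lceil e^{3L}\rceil$. For large $j$, we have $\varepsilon_n<e^{-L}$, so that $\mu_n>M$. Also, $\Lambda_n\le4C\Delta_jM$ and $\log^*n\le j+2$. Hence
\[
\frac{\mu_n}{\gamma(\log^*n)\Lambda_n}\ge\frac1{4C\gamma(j+2)\Delta_j}.
\]
If the right-hand side were bounded in $j$, then $\sum_j1/\gamma(j)$ would converge.

(c) Assume (\ref{flat}) at $b$ and let $\kappa>0$. For large $m$, the maximum of $|g|$ on $[b,b+\kappa/\log m]$ exceeds $m^{-1/3}$. Thus $\delta_m\le\kappa/\log m$. As $\kappa$ is arbitrary, the first limit follows from (\ref{upper}) and (\ref{key}).

Suppose instead that $F$ is constant on $(a,b)$. In $e_m^{(i)}(x)=\sum_kg(k/m)p_{m,k}^{(i)}(x)$, the terms with $k>mb$ are nonnegative. For fixed $t\in(b,1)$, the term $k=\lceil mt\rceil$ equals $e^{-m(r(x,t)+o(1))}$. The terms with $k<ma$, if any, contribute at most $e^{-m(r(x,a)+o(1))}$ in modulus, which is negligible for $t$ close to $b$. Letting $t\to b$ gives the first limit.

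In both cases, the second limit follows from the first.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thgen}]
The nonzero polynomials $B_m(F;\cdot)-B_{m'}(F;\cdot)$, with $m,m'\le M+1$, have at most $(M+1)^3$ complex zeros in all. By the Borel--Cantelli lemma, almost every $x$ is at distance more than $M^{-5}$ from all of them, for all large $M$. Fix such an $x\notin Z_0$, and suppose that $m_{n,0}(x)\le A\Lambda_n$ for large $n$. We shall prove that $x\notin S_F$. By Theorem \ref{thaff}(a), this will confine $x$ to a null set.

Let $m(M)$ minimize $|e_m(x)|$ over $2\le m\le M$. Since $x\notin Z_0$, we have $m(M)\to\infty$. Taking $n=\lfloor\exp(M\log M/(2A))\rfloor$ in our assumption, we get, for large $M$,
\[
|e_{m(M)}(x)|\le M^{-\eta M},\qquad\eta=1/(6A).
\]
Let $D=B_{m(M+1)}(F;\cdot)-B_{m(M)}(F;\cdot)$, so that $|D(x)|\le2M^{-\eta M}$. We claim that there is $\rho\in(0,1/4)$, independent of $M$, such that for large $M$
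\begin{equation}
|D(y)|\le e^{-M},\qquad|y-x|\le\rho. \label{local}
\end{equation}

Assume that $D\not\equiv0$, and let $\nu$ be the number of its zeros in the disc $|z-x|\le\rho$. For $|y-x|\le\rho$, the ratio $|y-\zeta|/|x-\zeta|$ is at most $M^5$ for these zeros $\zeta$, and at most $2$ for the other zeros. Hence
\[
|D(y)|\le2^{M+2}M^{5\nu-\eta M}.
\]
This gives (\ref{local}) if $\nu\le\eta M/10$.

Suppose that $\nu>\eta M/10$. On the circle $|z-x|=1$, we have $|B_m(F;z)|\le(|z|+|1-z|)^m\le3^m$. Divide $D$ by the $\nu$ linear factors and apply the maximum principle. This yields $|D(y)|\le2\cdot3^{M+1}(3\rho)^\nu$, which gives (\ref{local}) if $\rho$ is small enough in terms of $\eta$.

Summing (\ref{local}) over $M$, we find that $|e_{m(M)}|\le2e^{-M}$ on a fixed neighbourhood of $x$. Since $m(M)\le M$, Lemma \ref{lepar} shows that $F$ is affine there.
\end{proof}

We turn to the examples. Let $M_1=10^6$ and $M_{j+1}=\exp(M_j^{1/3})$. We say that $m$ belongs to \emph{stage} $j$ if $M_j\le m<M_{j+1}$. Since $M_{j+2}\ge e^{M_j}$, this implies that
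\begin{equation}
\log^*m\ge\lfloor j/2\rfloor. \label{stage}
\end{equation}

\begin{lem}\label{lecon}
Let $b$, $b'$ and $F_0$ be as in Theorem \ref{thex}, and let $\tau_j\ge j^{-2}$ be a summable sequence. There is a $C^\infty$ distribution function $F$, with positive density and equal to $F_0$ outside $(b,b')$, having the following property. For each $x\in(0,b)$ and all large integers $q$, there is a prime $m\in(2^q,2^{q+1}]$ such that
\[
|e_m^{(i)}(x)|\le m^{-\tau_jm/3},\qquad i=0,1,
\]
where $j$ is the stage of $m$.
\end{lem}

\begin{proof}
\emph{Parameters.} Put $g_0(x)=F_0(x)-cx$, $H_0=\|g_0\|+1$ and $\beta=b(1-b')$. For $0<d<1$, choose $A(d)\ge16$ such that
\begin{equation}
\frac{2H_0}d\,e^{-dA(d)N/8}\le\left(\frac{d\beta}{4e}\right)^N,\qquad N\ge1. \label{choice}
\end{equation}
Let $d_j\ge1/j$ tend to $0$ so slowly that $\sum_jA(d_j)\tau_j<\infty$, and set
\[
b_j=b+\sum_{l\ge j}A(d_l)\tau_l.
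\]
We only use stages $j\ge j_0$, with $j_0$ large. In particular, $b_j<b'$, $d_j<b$, and $j\le\log m$ for $m$ in stage $j$.

By Chebyshev's estimate, $(2^q,2^{q+1}]$ contains at least $2^q/(Cq)$ primes. We can thus attach to these primes $m$ points $y_m\in[0,b]$ such that each point of $[0,b]$ is within $Cq2^{-q}$ of one of them. For $m$ in stage $j$, put
\[
x_m=\min(y_m,b-d_j),\qquad N=\lceil\tau_jm\rceil\ge m^{2/3},\qquad k_0=\lceil mb_{j+1}\rceil+1.
\]
The integer $L=\lceil mb_j\rceil-k_0$ satisfies $L\ge A(d_j)N/4\ge N+2$.

\emph{The perturbation.} Fix $\chi\in C^\infty(\mathbb R)$, supported in $[-1,1]$, with $0\le\chi\le1$ and $\chi(0)=1$. We define $F=F_0+\sum_mu_m$, the sum running over the primes of the stages $j\ge j_0$, where
\[
u_m(t)=\sum_{l=0}^{N-1}h_{m,l}\,\chi\left(e^{\sqrt m}\left(t-\frac{k_0+l}m\right)\right),\qquad|h_{m,l}|\le e^{-N}.
\]
The heights $h_{m,l}$ will be chosen below. The summands of $u_m$ have disjoint supports, contained in $(b_{j+1},b_j)$. Hence $\|u_m^{(\nu)}\|\le C_\nu\exp(\nu\sqrt m-m^{2/3})$ for each $\nu\ge0$. Whatever the heights, $F$ is thus infinitely differentiable. If $j_0$ is large, then also $\sum_m\|u_m\|\le1$ and $F'>0$.

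Let $m'\ne m$ be a prime whose stage does not exceed that of $m$. Then $m'\le\exp(m^{1/3})$. So, for $0<k<m$ and any integer $k'$,
\[
\left|\frac km-\frac{k'}{m'}\right|\ge\frac1{mm'}>e^{-\sqrt m}.
\]
Therefore $u_m$ vanishes at all the nodes $k'/m'$. Consequently, for a prime $m$ of stage $j$,
\[
e_m(x)=B_m(v_j+u_m;x),\qquad0<x<b,
\]
where $v_j$ is the sum of $g_0$ and the perturbations of the stages before $j$. The function $v_j$ vanishes on $[0,b_j]$, and $\|v_j\|\le H_0$. We may thus choose the heights stage by stage, and separately for each prime.

\emph{The heights.} Fix a prime $m$ of stage $j$ and write $d=d_j$. Let
\[
w(x)=\frac{x(m-k_0)}{(1-x)k_0},\qquad a_l=\binom m{k_0+l}\binom m{k_0}^{-1}\left(\frac{k_0}{m-k_0}\right)^l,
\]
so that $p_{m,k_0+l}(x)=p_{m,k_0}(x)a_lw(x)^l$. With $k=k_0+l$, we have
\[
\frac{a_{l+1}}{a_l}=\frac{m-k}{m-k_0}\cdot\frac{k_0}{k+1}.
\]
Thus $a_l\le1$ for all $l\ge0$, and $a_l\ge\beta^l$ for $l<N$. Moreover, $w_m:=w(x_m)\in[0,1-d]$, and $|w'|\le C$ on $[0,b]$.

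We can write $B_m(v_j;x)=p_{m,k_0}(x)H(w(x))$, where
\[
H(w)=\sum_{l=L}^{m-k_0}v_j\left(\frac{k_0+l}m\right)a_lw^l.
\]
By (\ref{choice}),
\begin{equation}
|H(w)|\le\frac{2H_0}d\left(1-\frac d2\right)^L\le\left(\frac{d\beta}{4e}\right)^N,\qquad|w|\le1-\frac d2. \label{boundH}
\end{equation}
Let $P(w)=\sum_{l<N}s_lw^l$ be the Taylor polynomial of $H$ at $w_m$ of degree $N-1$. By Cauchy's inequality, the $l$-th Taylor coefficient of $H$ at $w_m$ is at most $(2/d)^l$ times the bound in (\ref{boundH}). Hence, on $|w|=1$, we have $|P|\le(4/d)^N(d\beta/(4e))^N=(\beta/e)^N$. The same bound then holds for each $|s_l|$. We set
\[
h_{m,l}=-s_l/a_l.
\]
These heights satisfy $|h_{m,l}|\le e^{-N}$, as required.

\emph{The error.} With this choice, $e_m(x)=p_{m,k_0}(x)R(w(x))$ on $(0,b)$, where $R=H-P$. The same Cauchy estimates give
\[
|R(w)|\le\left(2|w-w_m|/d\right)^N,\qquad|w-w_m|\le d/4.
\]
Fix $x\in(0,b)$. For large $q$, some prime $m\in(2^q,2^{q+1}]$ satisfies $|x-x_m|\le m^{-2/3}$. Since $1/d\le\log m$, we obtain $|R|\le m^{-N/2}$ on the disc $|w-w(x)|\le m^{-2/3}$. By Cauchy's inequality and the bounds $p_{m,k_0}\le1$ and $|p_{m,k_0}'|\le m$,
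\[
|e_m^{(i)}(x)|\le Cm^{1-N/2}\le m^{-\tau_jm/3},\qquad i=0,1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thex}]
(a) Choose $j_1<j_2<\cdots$ such that $\theta_n\ge l^3$ whenever $n\ge M_{j_l}$. Apply Lemma \ref{lecon} with $\tau_j=l^{-2}$ if $j=j_l$, and $\tau_j=j^{-2}$ otherwise. For large $l$, take a block $(2^q,2^{q+1}]$ contained in stage $j_l$, and let $n=\lfloor\exp(q2^q/(4l^2))\rfloor$. Then $n\ge M_{j_l}$. The prime given by the lemma satisfies $|e_m^{(i)}(x)|\le n^{-3/5}\le\varepsilon_n$. Hence
\[
m_{n,i}(x)\le2^{q+1}\le Cl^2\Lambda_n\le C\theta_n\Lambda_n/l.
\]

(b) Replacing $\gamma(j)$ by $\min(\gamma(j),j^2)$, we may assume that $\gamma(j)\le j^2$. Choose a summable sequence $\tau_j\ge j^{-2}$ with $\tau_j\gamma(\lfloor j/2\rfloor)\to\infty$, and apply Lemma \ref{lecon}.

Fix $x\in(0,b)$ and $\kappa>0$, and put $M=\kappa\gamma(\log^*n)\Lambda_n$. For large $n$, we have $M\le n$, and the lemma provides a prime $m\in(M/4,M]$. Its stage $j$ tends to infinity with $n$, and $\log m/\log\log n\to1$. By (\ref{stage}), for large $n$,
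\[
\frac13\tau_jm\log m\ge\frac\kappa{13}\tau_j\gamma(\lfloor j/2\rfloor)\log n\ge\log n.
\]
Thus $|e_m^{(i)}(x)|\le1/n$, and $m_{n,i}(x)\le M$. Since $\kappa$ is arbitrary, the proof is complete.
\end{proof}

\begin{proof}[Proof of Corollary \ref{codens}]
The estimator is the sample mean of the function equal to $mp_{m-1,k}(x)$ on $(k/m,(k+1)/m]$. Hence $n$ times its variance does not depend on $n$. For $x\in(a,b)$, it equals
\[
cm\sum_kp_{m-1,k}(x)^2+O(1)=\frac{c\sqrt m}{\sqrt{4\pi x(1-x)}}\,(1+o(1)),\qquad m\to\infty,
\]
by (\ref{types}) and the local limit theorem (cf. \cite{vit,bab}). The bias is $e_m'(x)$. Taking $m=\lceil(1+\kappa)\log n/(2r_F(x))\rceil$, using (\ref{upper}), and letting $\kappa\to0$, we get
\[
\limsup_n\frac{nR_n(x)}{\sqrt{\log n}}\le\frac c{\sqrt{8\pi x(1-x)r_F(x)}}.
\]

It follows that a degree $m$ whose mean square error is at most $(1+1/n)R_n(x)$ satisfies $|e_m'(x)|\le\varepsilon_n:=\log n/\sqrt n$, for large $n$. So $m\ge m_{n,1}(x)$. Since $c\ne1$, the set $Z_1\cap(a,b)$ is countable. The first two statements now follow from parts (a) and (c) of Theorem \ref{thaff} and the variance formula. The last statement follows by using the prime $m$ found in the proof of Theorem \ref{thex}(b), whose bias is at most $1/n$.
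\end{proof}

\end{document}
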